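\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}

\newcommand{\crab}{\textbf{CRAB}\xspace}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\1}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{asm}[lem]{Assumption}

\title{Statistical and Computational Limits for\\the Quantification Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantification is the task of estimating what fraction of an unlabeled set belongs to a class, using labeled data drawn from a different distribution. It is studied separately from classification on the premise that counting the members of a class is easier than identifying them. We determine when this premise holds, and by how much, for noise-free labels and an unknown drift with bounded density ratio.

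For the hardest class of VC dimension $d$, we find the minimax quantification error up to universal constants, jointly in $d$, the size of the drift, the number of labels, and the amounts of unlabeled training and test data. Given enough unlabeled data, every such class can be quantified to error $\epsilon$ under constant drift from $O(\min\{\sqrt d/\epsilon,1/\epsilon^2\})$ labels, whereas classification needs $\Theta(d/\epsilon)$. Without unlabeled training data the advantage disappears in the worst case. Linear models obey the same law up to logarithmic factors. For linear models we also show that the advantage cannot be realized efficiently. Assuming the sub-exponential hardness of Learning with Errors, no polynomial-time quantifier improves on the worst-case error of ``classify and count'' by more than a factor $O(\log^4 d)$. In particular, there is an accuracy that can be reached with polylogarithmically many labels, but that an efficient method cannot reach with $d$ labels.
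\end{abstract}

\section{Introduction}
\label{intro}

\noindent \emph{Quantification} \cite{Forman} asks for the prevalence of a class in an unlabeled test set. The task matters in the presence of \emph{distribution drift}, since without drift the prevalence in the training set is already a good answer.

The baseline is ``classify and count'' (CC), which trains a classifier and reports the fraction of test items that it calls positive. A classifier is charged for the sum of its false positives and false negatives, while a quantifier is charged only for their difference. Quantification is thus no harder than classification. Its literature rests on the belief that it is substantially easier, a belief often supported by Vapnik's advice not to solve a more general problem as an intermediate step \cite{Book}.

Kar, Li, Narasimhan, Chawla and Sebastiani \cite{Kar} start from this distinction between the two tasks, and give fast algorithms that train linear models directly for quantification. Their guarantees concern the training distribution. They study drift by experiment, in a model where a noise-free labeling rule stays fixed and the distribution of the features changes. This leaves two basic questions. How much easier than classification is quantification under such drift? Can a fast algorithm collect the gain?

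In this paper we answer both questions. Suppose that the labeling rule lies in a class of VC dimension $d$, and that the test density is at most $W$ times the training density. We are given $N$ training points, of which $n$ are labeled, and $m$ test points. The optimal classification error is of order
\[
\rho=\min\{1,\,Wd/n\}.
\]
We show that the optimal quantification error, for the hardest class of VC dimension $d$, is of order
\begin{equation}
\label{eq:psi}
\psi=\min\left\{\rho,\ \sqrt{\frac{\rho W}{n}}+\sqrt{\rho\, d\ln\frac e\rho\cdot\left(\frac WN+\frac1m\right)}\right\}.
\end{equation}
The upper bound holds for every class (Theorem~\ref{thm:upper}). Every part of \eqref{eq:psi}, including the logarithm, is necessary (Theorem~\ref{thm:lower}). Quantification can therefore be $\sqrt d$ times more accurate than classification, but this gain has to be paid for with unlabeled data from \emph{both} distributions.

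We then turn to linear models, which we show to be the hardest class up to logarithmic factors (Theorem~\ref{thm:linear}). They can be \emph{classified} at the optimal rate in polynomial time. Under a standard cryptographic assumption they cannot be \emph{quantified} in polynomial time at a much better rate than that, with any polynomial amount of unlabeled data (Theorem~\ref{thm:hard}). Table~\ref{tab} summarizes these results.

\begin{table}[t]
\caption{Order of the optimal worst-case error when $n\ge Wd$. Unlabeled data is called abundant if $\min\{N,Wm\}\ge nd\ln(e/\rho)$. The last row is conditional on Assumption~\ref{asm}.}
\label{tab}
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Task & Hardest class & Linear models\\\hline
Classification & $Wd/n$ & $Wd/n$\\\hline
Quantification, $N=n$ & $Wd/n$ & $Wd/n$, up to $\log^3d$\\\hline
Quantification, abundant unlabeled data & $W\sqrt d/n$ & $W\sqrt d/n$\\\hline
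The same, in polynomial time & -- & $Wd/n$, up to $\log^4d$\\\hline
\end{tabular}
\end{table}

\section{Related Work}

\noindent\textbf{Quantification methods.} One family of methods corrects the count produced by a classifier \cite{Forman}, and another optimizes a quantification loss during training \cite{Barranquero,Esuli,Kar}. Most of the theory assumes that only the class proportions drift. For that setting, Vaz et al.\ \cite{Vaz} prove lower bounds on the risk and attain them given a score that separates the classes. Gonz\'alez et al.\ \cite{Gonzalez} find experimentally that methods robust to this kind of drift need not be robust to other kinds. We allow the distribution within each class to drift too, and we account for the cost of learning the classifier.\\

\noindent\textbf{Estimating means under covariate shift.} A prevalence is a mean, and means under covariate shift are central to causal inference. Correcting a plug-in estimate with weighted residuals goes back at least to \cite{Robins}. Weights chosen to balance a function class appear in \cite{Athey,Hirshberg} and, for domain adaptation, in \cite{Mansour}. Adil and B\l asiok \cite{Adil} point out that the standard analysis of kernel balancing does not improve on the plug-in method, and give efficient algorithms under structural assumptions on the densities. Among lower bounds, the closest to ours is due to Zeng et al.\ \cite{Zeng}. For treatment effects with a covariate taking $d$ values, they bound the dimension-dependent part of the error between $d/(n\log n)$ and $d/n$, and reduce it to $\sqrt d/n$ under additional structure. Jin and Syrgkanis \cite{Jin} show that a product of two nuisance errors is unavoidable when black-box estimates are the only structure available. These results do not give the rate for a class of prescribed VC dimension, or for linear classifiers.\\

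\noindent\textbf{Estimation versus learning.} Under uniform sampling, the volume of a convex set can be estimated faster than the set itself \cite{Baldin}. In the other direction, Chen et al.\ \cite{Chen} show that distribution-free testing of halfspaces from samples is as hard as learning them. Our hardness result concerns a problem where estimation is statistically far easier than learning, and where only computation removes the advantage.

\section{Problem Setting}

\noindent Let $\cH$ be a class of functions $\mathcal X\to\{0,1\}$ of VC dimension $d\ge2$. We identify such functions with sets, and assume the usual measurability conditions. The linear models $\cL_d=\{x\mapsto\1[\ip wx>0]:w\in\R^d\}$ form a class of VC dimension $d$.

Fix a known bound $W\ge2$. An \emph{instance} consists of a rule $f\in\cH$, a training distribution $P$ and a test distribution $Q$, such that $Q(A)\le W P(A)$ for all $A$. None of the three is known. A quantifier receives $N$ points drawn from $P$, the $f$-labels of the first $n\ge 1$ of them, and $m\ge1$ unlabeled points drawn from $Q$. All draws are independent, and the quantifier may be randomized. We write $Q_m$ for the empirical distribution of the test points, so the prevalence to be estimated is $p=Q_m(f)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

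\subsection{Performance Measures}

\noindent\textbf{Absolute error.} The \emph{risk} of a quantifier $\hat p$ is the supremum of $\E|\hat p-p|$ over all instances. We denote by $\cR(\cH)$ the infimum of the risk over all quantifiers. Replacing the target $p$ by the population prevalence $Q(f)$ changes any risk by at most $1/\sqrt m$.\\

\noindent\textbf{Kullback--Leibler divergence.} For two classes,
\[
2(\hat p-p)^2\le\text{KLD}(p,\hat p)\le\frac{(\hat p-p)^2}{\hat p(1-\hat p)}.
\]
Hence the square of each of our lower bounds is a lower bound on the expected KLD. Our upper bound controls $\E\sqrt{\text{KLD}}$ if $p$ is known to lie in a closed subinterval of $(0,1)$ and $\hat p$ is clipped to it.\\

The following baseline comes from the classical construction of \cite{EHKV}. It is proved in Appendix~\ref{app:basic}.

\begin{prop}
\label{prop:basic}
For every $\cH$ and all $n,N,m,W$, the minimax expected classification error under $Q$ is of order $\rho$, and
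\[
\cR(\cH)\gtrsim \rho/\sqrt d+\min\{\rho,\sqrt{\rho/m}\}.
\]
\end{prop}

\section{Optimal Rates for Quantification}

We first settle the statistical question for general classes, and then study linear models.

\subsection{Classes of Bounded VC Dimension}

\noindent Let $h$ be a pilot classifier. The error of CC is $Q_m(h\setminus f)-Q_m(f\setminus h)$. We estimate it from held-out labels, after reweighting the training data to resemble the test set. The density ratio is arbitrary and cannot be learned. However, the weights need only be right on the possible error sets of $h$, and they can afford larger errors on larger sets.

\begin{defn}[Relative Imbalance]
Let $\cA_h=\{f'\setminus h:f'\in\cH\}\cup\{h\setminus f':f'\in\cH\}$. Given points $x_1,\dots,x_{N'}$ with weights $w\in\R^{N'}$, let $P^w(A)=\frac1{N'}\sum_iw_i\1[x_i\in A]$, and define
\[
D(w)=\max_{A\in\cA_h}\frac{|P^w(A)-Q_m(A)|}{\rho+Q_m(A)}.
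\]
\end{defn}

Algorithm~\ref{alg} minimizes this imbalance over a pool of labeled and unlabeled points, and then uses only the weights of the labeled ones. The minimization ignores which points are labeled. As a result, the bias is governed by the size of the whole pool, and the scarcity of held-out labels affects only the variance.

\begin{algorithm}[t]
\caption{\small \crab: Count with Residuals Adjusted by Balancing}
\label{alg}
\begin{algorithmic}[1]\small
\REQUIRE Class $\cH$, drift bound $W$, training and test data
\ENSURE Prevalence estimate $\hat p$
\STATE Train the one-inclusion graph predictor $h$ of \cite{HLW} on the first $\lfloor n/2\rfloor$ labeled points
\STATE \textbf{if} $\psi=\rho$ \textbf{then return} $Q_m(h)$
\STATE Shuffle the other $N'=N-\lfloor n/2\rfloor$ training points uniformly, and call them $x_1,\dots,x_{N'}$
\STATE Using only $h$, these points and the test points, find $w\in[0,2W]^{N'}$ minimizing $D(w)$
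\STATE Let $J$ be the set of positions of the $\lceil n/2\rceil$ labeled points among $x_1,\dots,x_{N'}$
\STATE \textbf{return} $\hat p=Q_m(h)+\frac1{|J|}\sum_{i\in J}w_i\,(f(x_i)-h(x_i))$, clipped to $[0,1]$
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:upper}
For every class of VC dimension $d$ and all $n,N,m,W$, the risk of \crab is at most $C\psi$, where $C$ is a universal constant.
\end{thm}

\begin{thm}
\label{thm:lower}
There is a universal constant $d_0$ such that for every $d\ge d_0$, some class $\cH_d$ of VC dimension $d$ satisfies $\cR(\cH_d)\gtrsim\psi$ for all $n,N,m,W$ simultaneously.
\end{thm}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. Two regimes of \eqref{eq:psi} deserve mention. If $\min\{N,Wm\}\ge nd\ln(e/\rho)$, then $\psi\le3\min\{W\sqrt d/n,\sqrt{W/n}\}$. So error $\epsilon$ can be reached with $O(W\min\{\sqrt d/\epsilon,1/\epsilon^2\})$ labels. If moreover $n\ge Wd$, Proposition~\ref{prop:basic} shows that $\cR(\cH)\asymp W\sqrt d/n$ for \emph{every} class. At the other extreme, if $\min\{N,Wm\}\le n\ln(e/\rho)$, then $\psi=\rho$ and CC is minimax optimal for $\cH_d$ up to a constant. This covers the customary protocol $N=n$, however large the test set is.

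\textit{Related work of Hirshberg and Wager}: The form of the estimate in step 6 is that of approximate residual balancing \cite{Athey} and augmented minimax linear estimation \cite{Hirshberg}. As in those works, we bound the optimal imbalance by exhibiting weights built from the true density ratio. The rate \eqref{eq:psi} needs three further ingredients: balancing a pool in which the labeled points are hidden, normalizing by $\rho+Q_m(A)$, and using randomly thinned weights for the comparison.

\subsection{Linear Models}

\noindent The class in Theorem~\ref{thm:lower} is built for the purpose. The next result shows that linear models are almost as hard.

\begin{thm}
\label{thm:linear}
Let $\psi_0$ be the expression \eqref{eq:psi} with the factor $\ln(e/\rho)$ deleted. For all $d$ above a universal constant and all $n,N,m,W$, we have $\cR(\cL_d)\gtrsim\psi_0/\ln^3d$. In particular, $\cR(\cL_d)\gtrsim\rho/\ln^3d$ when $N=n$.
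\end{thm}

The proof is in Appendix~\ref{app:linear}, and its idea is as follows. Translating a separating hyperplane relabels a thin slab, which changes the prevalence. We construct a small periodic drift that cancels the low-degree moments of this change within each of the two classes. What remains oscillates along a secret direction, and is invisible to a small sample.

A large unlabeled sample does reveal the drift, and \crab exploits this. Its step 4 is a linear program, but finding a violated constraint requires solving a weighted, non-separable classification problem. We now show that no other algorithm can avoid this difficulty, because a periodic drift in a secret direction can be pseudorandom.

\begin{asm}[Learning with Errors]
\label{asm}
Let $s$ be uniform in $\{\pm1\}^r$. Consider independent samples $(x,b)$, where $x$ is uniform in $[0,1)^r$ and $b=\ip sx+\eta\bmod1$, with $\eta$ a centered Gaussian of standard deviation $O(r^{-3})$. No algorithm running in time $2^{O(r^{4/5})}$ distinguishes these from uniform samples with advantage $2^{-O(r^{4/5})}$.
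\end{asm}

This follows from the standard assumption that Learning with Errors (LWE) over $\mathbb Z_q$, with polynomial modulus, is sub-exponentially hard \cite[Assumption 2.4 and Lemma 2.5]{DKMR}. As is customary for the continuous problem, we treat real arithmetic and sampling from explicit one-dimensional densities as exact.

\begin{thm}
\label{thm:hard}
Under Assumption~\ref{asm}, there is a universal constant $c>0$ for which the following holds. Let $n,N,m,W$ be functions of $d$ that are bounded by, and computable in time, $\mathrm{poly}(d)$. Then no quantifier running in time $\mathrm{poly}(d)$ has risk at most $c\rho/\ln^4d$ on $\cL_d$ for all large $d$.
\end{thm}

The proof is in Appendix~\ref{app:hard}. It uses a single explicit test distribution, which may be revealed to the quantifier.

CC matches this bound up to the logarithmic factor. To see this, take the vector $w$ of least norm with $\ip wx\ge1$ on the positive examples and $\ip wx\le0$ on the negative ones. This is a convex quadratic program. By the optimality conditions and Carath\'eodory's theorem, its solution is determined by at most $d$ examples. The usual leave-one-out argument bounds its expected error under $P$ by $d/(n+1)$, so CC has risk at most $\rho$.

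The gap between Theorems~\ref{thm:upper} and~\ref{thm:hard} can be very large. Take $W=2$ and target error $c/\ln^4d$. \crab reaches this error with $O(\log^8d)$ labels and $O(d\log^8d)$ unlabeled points. A polynomial-time quantifier cannot reach it with $2d$ labels and any polynomial number of unlabeled points, since $\rho=1$ when $n\le2d$.

\textit{Related work of Diakonikolas et al.}: Matching moments along a hidden direction is a technique of \cite{DKS}, and hiding periodic structure by means of LWE is due to \cite{Bruna}. Diakonikolas et al.\ \cite{DKMR} use these ideas to show that halfspaces are hard to learn from noisy labels. Our labels are noise-free, so learning is easy, and the labels leak information about the LWE secret. We handle this leakage with the double-run argument from leakage-resilient cryptography \cite{Barak,DodisYu}. Computing the discrepancy between two distributions was already known to be intractable \cite{Chandrasekaran}. That fact obstructs one approach to quantification, whereas Theorem~\ref{thm:hard} covers all of them.

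\section{Conclusion}

\noindent Under bounded drift, quantification is easier than classification by a factor of $\sqrt d$ in the error. We determined, up to constants, how much unlabeled data this gain costs in the worst case. For linear models, we showed under LWE that all but a polylogarithmic part of the gain is beyond the reach of efficient algorithms. A fast quantifier can therefore beat CC substantially only by relying on further structure, for instance that the drift affects the class proportions alone.

Our lower bounds persist in any noise model that includes noise-free labels, but our upper bound is proved only for noise-free labels. Sharp rates under label noise remain open, as do the exact logarithmic factors for linear models.

\begin{thebibliography}{99}\small
\bibitem{Adil} D. Adil and J. B\l asiok. Efficient and provable algorithms for covariate shift. arXiv:2502.15372, 2025.
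\bibitem{Athey} S. Athey, G. Imbens, and S. Wager. Approximate residual balancing: Debiased inference of average treatment effects in high dimensions. \emph{Journal of the Royal Statistical Society B}, 80(4), 2018.
\bibitem{Baldin} N. Baldin and M. Rei\ss. Unbiased estimation of the volume of a convex body. \emph{Stochastic Processes and their Applications}, 126(12), 2016.
\bibitem{Barak} B. Barak, Y. Dodis, H. Krawczyk, O. Pereira, K. Pietrzak, F.-X. Standaert, and Y. Yu. Leftover hash lemma, revisited. In \emph{CRYPTO}, 2011.
\bibitem{Barranquero} J. Barranquero, J. D\'iez, and J. J. del Coz. Quantification-oriented learning based on reliable classifiers. \emph{Pattern Recognition}, 48(2), 2015.
\bibitem{Bruna} J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. In \emph{STOC}, 2021.
\bibitem{Chandrasekaran} G. Chandrasekaran, A. Klivans, V. Kontonis, K. Stavropoulos, and A. Vasilyan. Efficient discrepancy testing for learning with distribution shift. In \emph{NeurIPS}, 2024.
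\bibitem{Chen} X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, and R. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.
\bibitem{DKMR} I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. In \emph{NeurIPS}, 2022. arXiv:2207.14266.
\bibitem{DKS} I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.
\bibitem{DodisYu} Y. Dodis and Y. Yu. Overcoming weak expectations. In \emph{TCC}, 2013.
\bibitem{EHKV} A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82(3), 1989.
\bibitem{Book} A. Esuli, A. Fabris, A. Moreo, and F. Sebastiani. \emph{Learning to Quantify}. Springer, 2023.
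\bibitem{Esuli} A. Esuli and F. Sebastiani. Optimizing text quantifiers for multivariate loss functions. \emph{ACM Transactions on Knowledge Discovery from Data}, 9(4), 2015.
\bibitem{Forman} G. Forman. Quantifying counts and costs via classification. \emph{Data Mining and Knowledge Discovery}, 17(2), 2008.
\bibitem{Gonzalez} P. Gonz\'alez, A. Moreo, and F. Sebastiani. Binary quantification and dataset shift: An experimental investigation. arXiv:2310.04565, 2023.
\bibitem{HLW} D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115(2), 1994.
\bibitem{Hirshberg} D. Hirshberg and S. Wager. Augmented minimax linear estimation. \emph{Annals of Statistics}, 49(6), 2021.
\bibitem{Jin} J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264, 2024.
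\bibitem{Kar} P. Kar, S. Li, H. Narasimhan, S. Chawla, and F. Sebastiani. Online optimization methods for the quantification problem. In \emph{KDD}, 2016.
\bibitem{LLS} Y. Li, P. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 62(3), 2001.
\bibitem{Mansour} Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. In \emph{COLT}, 2009.
\bibitem{Robins} J. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89(427), 1994.
\bibitem{Vaz} A. F. Vaz, R. Izbicki, and R. B. Stern. Quantification under prior probability shift: The ratio estimator and its extensions. \emph{Journal of Machine Learning Research}, 20, 2019.
\bibitem{Zeng} Z. Zeng, S. Balakrishnan, Y. Han, and E. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
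\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:basic} and a Reduction to Testing}
\label{app:basic}

Trained on $k$ points, the one-inclusion graph predictor has expected error at most $d/(k+1)$ under $P$ \cite{HLW}. With $k=n$, its expected error under $Q$ is therefore at most $\rho$.

For the lower bounds, take a shattered set $v_0,\dots,v_{d-1}$. Let $f(v_0)=0$, and let the other labels be independent fair coins. For $i\ge1$ set $Q(v_i)=\rho/(2d)$ and $P(v_i)=\rho/(2dW)\le1/(2n)$, and put the remaining mass of both distributions on $v_0$. Let $I$ be the set of $i\ge1$ whose label is not observed. Each $i\ge1$ lies in $I$ with probability at least $1/2$, and given the data, the labels indexed by $I$ are still independent fair coins. So any classifier has expected error at least $\rho/16$ under $Q$.

Let $m_i$ be the number of test points equal to $v_i$. Put $M=\sum_{i\ge1}m_i$ and $M_2=(\sum_{i\ge1}m_i^2)^{1/2}$. Given the data, $p$ is symmetric about its mean, so this mean is the best estimate. Khintchine's inequality gives (with $0/0=0$)
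\[
m\,\E|\hat p-p|\gtrsim\E\Big(\sum_{i\in I}m_i^2\Big)^{1/2}\ge\E\,\frac{\sum_{i\in I}m_i^2}{M_2}\ge\frac12\E M_2,
\]
where we used that $I$ is independent of the test set. Now $M_2\ge\max\{M/\sqrt d,\sqrt M\}$, and $M$ is binomial with mean between $m\rho/4$ and $m\rho/2$. By H\"older's inequality, $\E\sqrt M\ge(\E M)^{3/2}/(\E M^2)^{1/2}\ge\E M/\sqrt{1+\E M}$. The proposition follows. \qed

\medskip
The remaining lower bounds all use the next lemma.

\begin{lem}
\label{lem:test}
Consider two priors on instances, under which $Q(f)$ equals the constants $a_0,a_1\in[0,\rho]$ respectively, and let $\Delta=|a_1-a_0|$. Given a quantifier, let $\Phi$ be the indicator that $\hat p$ is closer to $a_1$ than to $a_0$. If $\E_1\Phi-\E_0\Phi\le1/2$, then the quantifier has risk $\gtrsim\Delta$. In particular, $\cR(\cH)\gtrsim\Delta$ if the two laws of the data are within $1/2$ in total variation.
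\end{lem}
\begin{proof}
Under one of the priors, say prior $i$, the test $\Phi$ errs with probability at least $1/4$. Then $\E_i|\hat p-a_i|\ge\Delta/8$. Also $\E_i|p-a_i|\le\sqrt{\rho/m}$, so the risk is at least $\Delta/8-\sqrt{\rho/m}$. This suffices if $\sqrt{\rho/m}\le\Delta/16$. Otherwise Proposition~\ref{prop:basic} gives risk $\gtrsim\min\{\rho,\sqrt{\rho/m}\}\ge\Delta/16$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We use the following relative deviation bound.

\begin{lem}[\cite{LLS}]
\label{lem:lls}
There is a universal $c_0>0$ for which the following holds. Let $\cA$ have VC dimension at most $d$, and let $Q_k$ be the empirical distribution of $k$ independent draws from $Q$. For $t\in(0,1)$ and $v\in(0,1/e]$,
\[
\Pr\big[\exists A\in\cA:\ |Q_k(A)-Q(A)|>t\,(v+Q_k(A)+Q(A))\big]\le\exp\big(d\ln(1/v)-c_0t^2vk\big).
\]
\end{lem}

Let $R=Q(h\ne f)$. The guarantee of \cite{HLW} recalled above gives $\E R\le2\rho$, which proves the theorem when $\psi=\rho$. So assume $\psi<\rho$, and put
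\[
\Lambda=d\ln\frac e\rho,\qquad\alpha^2=\frac\Lambda\rho\left(\frac WN+\frac1m\right).
\]
Then $\psi=\sqrt{\rho W/n}+\alpha\rho$ and $\alpha<1$. In particular $1/m\le\rho$ and $W/N\le\alpha^2$. Let $D^*$ be the minimum found in step 4. Note that $D^*\le D(0)\le1$.

\begin{lem}
\label{lem:imbalance}
We have $\E[(D^*)^2\mid h]\lesssim\alpha^2$.
\end{lem}
\begin{proof}
Condition on $h$. Keep each $x_i$ independently with probability $\frac1W\frac{dQ}{dP}(x_i)$. The number $K$ of kept points is binomial with mean $N'/W$, and given $K$, the kept points are independent draws from $Q$. Since $N'\ge N/2$, Chebyshev's inequality gives $\Pr[K<N'/(2W)]\le4W/N'\le8\alpha^2$. On that event we use $D^*\le1$.

Now condition on a value $K\ge N'/(2W)$. Give weight $N'/K\le2W$ to the kept points and weight $0$ to the rest. Then $P^w$ is the empirical distribution of the kept points. Moreover $\min\{K,m\}\ge\Lambda/(4\rho\alpha^2)$.

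The family $\cA_h$ is a union of two classes of VC dimension at most $d$. Apply Lemma~\ref{lem:lls} with $v=\rho/e$ and $t\le1/3$ to both classes and both samples. For $A\in\cA_h$ write
\[
y_1=Q_m(A)+\rho/2,\qquad y_2=Q(A)+\rho/2,\qquad y_3=P^w(A)+\rho/2.
\]
Except with probability $4\exp(\Lambda(1-c_1t^2/\alpha^2))$, where $c_1=c_0/(4e)$, every $A$ satisfies $|y_1-y_2|\le t(y_1+y_2)$ and $|y_2-y_3|\le t(y_2+y_3)$. These inequalities imply $y_2\le2y_1$ and $y_3\le4y_1$. Hence $|y_1-y_3|\le9ty_1$, and so $D^*\le9t$. Since $\Lambda\ge1$ and $D^*\le1$, we obtain
\[
\Pr[D^*>9t\mid h,K]\le4\exp(1-c_1t^2/\alpha^2)\qquad\text{for all }t>0.
\]
Integrating this tail proves the lemma.
\end{proof}

Clipping can only reduce the error, so we ignore it. Let $A_+=f\setminus h$, $A_-=h\setminus f$, and $Z=2\rho+Q_m(h\ne f)$. We have $p=Q_m(h)+Q_m(A_+)-Q_m(A_-)$.

Condition on $h$, the shuffled points and the test points. This fixes $w$, while $J$ remains a uniformly random set of $\lceil n/2\rceil$ positions. The conditional mean of $\hat p$ is thus $Q_m(h)+P^w(A_+)-P^w(A_-)$, which is within $D^*Z$ of $p$. Sampling without replacement has no more variance than sampling with replacement, so the conditional variance of $\hat p$ is at most
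\[
\frac2n\cdot\frac1{N'}\sum_iw_i^2\,\1[h(x_i)\ne f(x_i)]\le\frac{4W}n\big(P^w(A_+)+P^w(A_-)\big)\le\frac{8WZ}n.
\]
The last step uses $D^*\le1$. Therefore $\E|\hat p-p|\le\E[D^*Z]+\sqrt{8W\,\E Z/n}$, where $\E Z\le4\rho$. Since $1/m\le\rho$,
\[
\E[Z^2\mid h]\le(2\rho+R)^2+R/m\le2(2\rho+R)^2.
\]
The conditional Cauchy--Schwarz inequality and Lemma~\ref{lem:imbalance} now give $\E[D^*Z]\lesssim\alpha\,\E[2\rho+R]\le4\alpha\rho$. Hence the risk is $\lesssim\alpha\rho+\sqrt{\rho W/n}=\psi$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\noindent\textbf{The class.} Let $r=\lfloor d/8\rfloor\ge2$. For each $q\in\{2,4,8,\dots\}$ let $U_q=\F_q^r\times\F_q\times[0,1]^{2^r}$. For $s\in\F_q^r$, $t\in\{1,\dots,2^r\}$ and $a\in[\frac1{4q},\frac1{2q}]$, define
\[
f_{s,t,a}=\{(x,v,u)\in U_q:\ v=\ip sx,\ u_t\le qa\}.
\]
The domain is the disjoint union of all the $U_q$, a point $o$, and a further set of $d$ points. The class $\cH_d$ consists of all the sets $f_{s,t,a}$, over all $q$, and all subsets of the $d$ further points.

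We check that the VC dimension is $d$. A shattered set is contained in some member of the class, so it suffices to consider a single $U_q$. The graphs $\{v=\ip sx\}$ shatter no $r+1$ points. Indeed, one of the vectors $x_j$ is a linear combination of the others. If some graph contains all the points, then any graph containing the others contains point $j$ as well. By Sauer's lemma, the sets $f_{s,t,a}$ have at most $(8e)^r\cdot2^r(8r+1)<2^{8r}$ traces on $8r\le d$ points, as required.

Fix $q$ and $a$, and let $\mu$ be uniform on $U_q$. For $f=f_{s,t,a}$ and $f'=f_{s',t',a}$,
\begin{equation}
\label{eq:kappa}
\mu(f)=a,\qquad\mu(f\cap f')=a^2\kappa,\qquad\text{where }\kappa=q^{\1[s=s']}(qa)^{-\1[t=t']}\in[1,1/a].
\end{equation}

\noindent\textbf{The priors.} Let $\mu_{f,b}=b\,\mu(\cdot\mid f)+(1-b)\,\mu(\cdot\mid U_q\setminus f)$. For $a,b_P,b_Q\in[\frac1{4q},\frac1{2q}]$, the prior $\Pi(a,b_P,b_Q)$ draws $(s,t)$ uniformly and sets
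\[
f=f_{s,t,a},\qquad P=\tfrac2W\mu_{f,b_P}+\big(1-\tfrac2W\big)\delta_o,\qquad Q=\mu_{f,b_Q}.
\]
Since $\mu_{f,b_Q}\le2\mu_{f,b_P}$, this is a valid instance. It has $Q(f)=b_Q$.

The \emph{skeleton} of the data records the $n$ labels, and which training points equal $o$. It is independent of $(s,t)$, and its law depends on the prior only through $b_P$. The \emph{ideal} data has the same skeleton, but all its points in $U_q$ are drawn independently from $\mu$. Among the training points in $U_q$, let $k_+$ be labeled positive, $k_-$ be labeled negative, and $l$ be unlabeled. Put
\[
V=a^2k_-+(b_P-a)^2l+(b_Q-a)^2m,\qquad S=k_++\frac{2V}{a\ln(1/a)}.
\]

\begin{lem}
\label{lem:ideal}
The total variation distance between the data under $\Pi(a,b_P,b_Q)$ and the ideal data is at most $4\,\E S/r+2^{-r/4}$.
\end{lem}
\begin{proof}
Condition on the skeleton. Given $f$, the points in $U_q$ are independent, and each has law $\mu_{f,b}$ for some $b\in\{1,0,b_P,b_Q\}$. The density of this law with respect to $\mu$ is $L_{f,b}=1+\frac{(b-a)(f-a)}{a(1-a)}$. By \eqref{eq:kappa},
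\[
\int L_{f,b}L_{f',b}\,d\mu=1+\frac{(b-a)^2}{(1-a)^2}(\kappa-1).
\]
This equals $\kappa$ for $b=1$. It is always at most $\exp(2(b-a)^2(\kappa-1))$, since $a\le1/4$. Concavity of the logarithm on $[1,1/a]$ gives $\ln\kappa\ge(\kappa-1)\,a\ln(1/a)$. So the $\chi^2$-divergence from the ideal law satisfies
\[
1+\chi^2\le\E_{f,f'}\big[\kappa^{k_+}e^{2V(\kappa-1)}\big]\le\E_{f,f'}\,\kappa^S\le(1+q^{S-r})(1+4^S2^{-r}),
\]
where $f,f'$ are independent draws from the prior. If $S\le r/4$, the right side is at most $(1+2^{-r/2})^2$, and the total variation distance is at most $\frac12\sqrt{\chi^2}\le2^{-r/4}$. Markov's inequality bounds the probability that $S>r/4$.
\end{proof}

\noindent\textbf{The three terms.} Let $\gamma\le1/16$ be a small constant. Choose $q$ so that $a_0:=1/(4q)\in[\gamma\rho,2\gamma\rho)$. With $\Lambda=d\ln(e/\rho)$, let $T$ be the largest of
\[
T_1=\sqrt{\rho W/n},\qquad T_2=\sqrt{\rho\Lambda W/N},\qquad T_3=\sqrt{\rho\Lambda/m}.
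\]
Put $\Delta=\gamma\min\{\rho,T\}\ge\gamma\psi/3$ and $a_1=a_0+\Delta$, so that $a_1\le2a_0\le\rho$. We compare $\Pi(a_0,a_0,a_0)$ with
\[
\Pi(a_1,a_1,a_1)\ \text{ if }T=T_1,\qquad\Pi(a_1,a_0,a_1)\ \text{ if }T=T_2,\qquad\Pi(a_0,a_0,a_1)\ \text{ if }T=T_3.
\]
In each case $Q(f)$ changes by $\Delta$.

All the parameters of these priors lie in $[\gamma\rho,4\gamma\rho]$, so $\ln(1/a)\ge\ln(e/\rho)\ge1$. Since $\rho n/W\le d$, the counts $k_+$ and $k_-$ contribute at most $8\gamma d$ and $16\gamma d$ to $\E S$. The term in $l$ appears only when $T=T_2$, and then contributes at most
\[
\frac{2\gamma^2T_2^2\cdot2N/W}{\gamma\rho\ln(e/\rho)}=4\gamma d.
\]
Similarly, the term in $m$ appears only when $T=T_3$, and contributes at most $2\gamma d$. Thus $\E S\le28\gamma d$ under both priors.

In the second and third cases the two ideal laws coincide. In the first case they differ only in the frequency of positive labels. Their Kullback--Leibler divergence is then at most $\frac{2n}W\cdot\frac{\Delta^2}{a_0(1-a_0)}\le4\gamma$. By Lemma~\ref{lem:ideal} and Pinsker's inequality, the two laws of the data are in every case within
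\[
224\gamma d/r+2\cdot2^{-r/4}+\sqrt{2\gamma}
\]
in total variation. This is at most $1/2$ for a small enough $\gamma$ and a large enough $d_0$. Lemma~\ref{lem:test} finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}

We develop the construction in enough generality for Theorem~\ref{thm:hard} as well. Throughout, $d$ exceeds a large universal constant. The parameters are an integer $r$, an amplitude $\theta$, a mass $\lambda$, and a distribution $\chi$, subject to
\begin{equation}
\label{eq:params}
100\ln d\le r\le d/4,\qquad d^{-1/2}\le\theta\le1,\qquad0<\lambda\le\rho/200.
\end{equation}
We put $\beta=1/(24r^2)$ and $\tau=\theta\beta$, and require $\chi$ to be supported on $[-\beta,\beta]$. We first construct the periodic drift.

\begin{lem}
\label{lem:g}
There is a $1$-periodic function $g_0$, with mean zero and $|g_0|\le\theta/2$, such that $g(z):=\E_{\eta\sim\chi}\,g_0(z-\eta)$ satisfies
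\begin{equation}
\label{eq:moments}
\int_0^1g(z)\zeta(z)\,dz=\int_0^\tau\big(\zeta(1+z)-\zeta(z)\big)\,dz
\end{equation}
for every polynomial $\zeta$ of degree less than $r$.
\end{lem}
\begin{proof}
Give these polynomials the supremum norm on $I=[\beta,1-\beta]$, an interval of length at least $1/2$. The Markov brothers' inequality gives $\|\zeta'\|\le4r^2\|\zeta\|$. By Taylor's formula, for $|t|\le2\beta$,
\[
\|\zeta(\cdot+t)-\zeta\|\le(e^{1/3}-1)\|\zeta\|\le\|\zeta\|/2.
\]
This has two consequences. First, $|\zeta|\le\frac32\|\zeta\|$ on $[0,1+\tau]$, so the right side of \eqref{eq:moments} is a linear functional $F$ of norm at most $3\tau$. Second, the operator $\mathsf S\zeta=\E\,\zeta(\cdot+\eta)$ is invertible, with $\|\mathsf S^{-1}\|\le2$.

Let $\ell_0,\dots,\ell_{r-1}$ be the Legendre polynomials orthonormal in $L^2(I)$. They satisfy $\|\ell_j\|^2\le2(2j+1)$. Define $g_0=\sum_jF(\mathsf S^{-1}\ell_j)\,\ell_j$ on $I$, set $g_0=0$ on the rest of $[0,1)$, and extend periodically. Then $|g_0|\le6\tau\cdot2r^2=\theta/2$. Since $g_0$ vanishes within distance $\beta$ of the integers, $\int_0^1g\zeta=\int_Ig_0\,\mathsf S\zeta=F(\zeta)$. Taking $\zeta=1$ shows that $g_0$ and $g$ have mean zero.
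\end{proof}

\noindent\textbf{One block.} Let $\mu$ be uniform on $\Omega=[-\frac12,\frac12)^r\times[-r,r)$. For a secret $s\in\{\pm1\}^r$ and a point $(x,u)\in\Omega$, write $z=u-\ip sx$. Define
\[
f_{s,t}=\1[z>t]\quad(t\in\{0,\tau\}),\qquad d\mu_s=(1+g(z))\,d\mu.
\]
We call $\mu$ \emph{flat} and $\mu_s$ \emph{tilted}. As $u$ ranges over a whole number of periods, $\mu_s$ is a probability measure, and $\frac12\mu\le\mu_s\le\frac32\mu$. For every $s$,
\begin{equation}
\label{eq:masses}
\mu(f_{s,0})=\frac12,\qquad\mu(f_{s,\tau})=\mu_s(f_{s,0})=\frac12-\frac\tau{2r}.
\end{equation}
The two flat values follow from $\E\ip sx=0$. For the tilted value, let $\Gamma(y)=\int_0^yg$, which is periodic. The tilt adds $\frac1{2r}\E\,\Gamma(r-\ip sx)$ to the mass. Since $\ip sx$ is uniform modulo $1$, this expectation is $\int_0^1\Gamma=-\int_0^1zg(z)\,dz$, which equals $-\tau$ by \eqref{eq:moments}.

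Compare a tilted point labeled by $f_{s,0}$ with a flat point labeled by $f_{s,\tau}$. At labels $1$ and $0$ respectively, their densities with respect to $\mu$ differ by
\[
\phi_1(z)=(1+g(z))\1[z>0]-\1[z>\tau],\qquad\phi_0(z)=(1+g(z))\1[z\le0]-\1[z\le\tau].
\]
These differences nearly vanish when averaged over the secret, even with a weight.

\begin{lem}
\label{lem:op}
Let $s$ be uniform. For $\phi\in\{\phi_0,\phi_1,g\}$ and any $G:\{\pm1\}^r\to\R$,
\[
\big\|\E_s[\phi(u-\ip sx)\,G(s)]\big\|_{L^2(\mu)}\le e^{-r/4}\,(\E_sG^2)^{1/2}.
\]
\end{lem}
\begin{proof}
Let $\nu=g\1_{[0,1)}+\1_{[0,\tau)}-\1_{[1,1+\tau)}$. By telescoping, we have almost everywhere
\[
\phi_1(z)=\sum_{j\ge0}\nu(z-j),\qquad\phi_0(z)=\sum_{j<0}\nu(z-j),\qquad g(z)=\sum_{j\in\mathbb Z}\nu(z-j).
\]
Since $|z|\le3r/2$ on $\Omega$, at most $4r$ values of $j$ contribute.

The function $\nu$ is supported on $[0,2]$ and bounded by $3/2$. By \eqref{eq:moments}, it is orthogonal to all polynomials of degree less than $r$. Subtracting a Taylor polynomial from $e^{-2\pi i\xi z}$ shows that its Fourier transform satisfies $|\hat\nu(\xi)|\le3(4\pi)^r/r!$ for $|\xi|\le1$.

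Next, the Gram matrix of the functions $x\mapsto e^{-2\pi i\xi\ip sx}$, indexed by $s$, is the $r$-th tensor power of $\left(\begin{smallmatrix}1&\sigma\\\sigma&1\end{smallmatrix}\right)$, where $\sigma=\sin(2\pi\xi)/(2\pi\xi)$. Hence
\[
\E_x\big|\E_s[e^{-2\pi i\xi\ip sx}G(s)]\big|^2\le\Big(\frac{1+|\sigma|}2\Big)^r\,\E_sG^2.
\]
The factor on the right is at most $1$ for all $\xi$, and at most $0.6^r$ for $|\xi|\ge1$. Plancherel's identity in the variable $u$ now gives, for every $j$,
\[
\E_x\int_\R\big|\E_s[\nu(u-j-\ip sx)G(s)]\big|^2du\le\Big(18\Big(\frac{(4\pi)^r}{r!}\Big)^2+\frac92\cdot0.6^r\Big)\E_sG^2\le5\cdot0.6^r\,\E_sG^2
\]
for large $r$. By the triangle inequality, the norm in the lemma is at most $4r\sqrt{5\cdot0.6^r}\,(\E_sG^2)^{1/2}$. This suffices for large $r$, since $\sqrt{0.6}<e^{-1/4}$.
\end{proof}

\begin{lem}
\label{lem:block}
Draw $s$ uniformly, and then draw $k\le r/10$ labeled and $l\le r/(10\theta^2)$ unlabeled points independently. Each point is prescribed to be flat or tilted, and each label is prescribed to come from $f_{s,0}$ or $f_{s,\tau}$. Modify this experiment by changing some labeled points from $(\mu,f_{s,\tau})$ to $(\mu_s,f_{s,0})$, and some unlabeled points from $\mu$ to $\mu_s$. Then the law of the observations changes by at most $(k+l)e^{-r/6}$ in total variation.
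\end{lem}
\begin{proof}
Change the observations one at a time. Take densities with respect to $\mu$ for points and the counting measure for labels. At a given step, let $\omega$ denote all the other observations, and let $G_\omega(s)$ be their joint density given $s$. Their reference measure has mass at most $2^k$, and $\int G_\omega(s)^2\,d\omega\le(1+\theta^2/4)^{k+l}$ for each $s$.

The density of all the observations changes by $\E_s[\phi(z)G_\omega(s)]$. Here $\phi=g$ if the changed point is unlabeled, and $\phi=\phi_y$ if it has label $y$. Apply Lemma~\ref{lem:op} for each $\omega$, and sum over the at most two values of $y$. With the Cauchy--Schwarz inequality, the total variation distance for this step is at most
\[
e^{-r/4}\int(\E_sG_\omega^2)^{1/2}\,d\omega\le e^{-r/4}\,2^{k/2}\,e^{\theta^2(k+l)/8}\le e^{-r/6}.\qedhere
\]
\end{proof}

\noindent\textbf{Many blocks.} Let $B=\lfloor d/(r+2)\rfloor\ge d/(2r)$. Embed $B$ copies of $\Omega$ in $\R^d$ by writing $(x,u,1)$ in the $j$-th group of $r+2$ coordinates and zeros elsewhere. Draw independent uniform secrets $s_1,\dots,s_B$. The weight vector whose $j$-th group is $(-s_j,1,-t)$ defines a rule in $\cL_d$. This rule equals $f_{s_j,t}$ on block $j$, and gives the origin label $0$.

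A test point falls in each block with probability $\lambda/B$, and a training point does so with probability $2\lambda/(WB)$. All remaining mass is at the origin. We write $\cE(t;i_1i_2i_3)$ for the resulting law of the data when the threshold is $t$. The bits $i_1,i_2,i_3$ refer to the labeled, the unlabeled training, and the test points, in this order. Each bit says whether those points are flat ($0$) or tilted ($1$) within their blocks.

If $i_1=i_2$, this law comes from a prior on valid instances, since the flat and tilted densities are within a factor $2$ of each other. By \eqref{eq:masses}, $Q(f)=\lambda/2$ under $\cE(0;000)$ and $\cE(0;110)$, while $Q(f)=\lambda/2-\Delta$ under $\cE(\tau;000)$ and $\cE(0;001)$, where
\begin{equation}
\label{eq:delta}
\Delta=\frac{\lambda\tau}{2r}=\frac{\lambda\theta}{48r^3}.
\end{equation}

\begin{lem}
\label{lem:global}
Each of the following pairs of laws is within $1/d$ in total variation:
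\begin{enumerate}
\item $\cE(\tau;000)$ and $\cE(0;100)$;
\item $\cE(\tau;000)$ and $\cE(0;110)$, provided $\theta^2\le Wd/(\rho N)$;
\item $\cE(0;000)$ and $\cE(0;001)$, provided $\theta^2\le d/(\rho m)$.
\end{enumerate}
\end{lem}
\begin{proof}
The assignment of points to blocks has the same law in all the experiments, and is independent of the secrets. Given this assignment, the blocks are independent. Unlabeled points that are flat in both experiments are independent of everything else, and can be discarded. Let $k$ and $l$ count the labeled and the remaining unlabeled points in a block. Then
\begin{equation}
\label{eq:load}
\E k\le\frac{4r\lambda n}{Wd}\le\frac{4r\lambda}\rho\le\frac r{50}.
\end{equation}
In part 1 we have $l=0$. In parts 2 and 3, the condition on $\theta$ gives $\E l\le r/(50\theta^2)$ in the same way.

A binomial variable with mean at most $M$ exceeds $5M$ with probability at most $(e/5)^{5M}$. This is at most $d^{-6}$ when $M\ge2\ln d$. So Lemma~\ref{lem:block} applies to all blocks, except with probability $2d^{-5}$. When it applies, $k+l\le rd$ because $\theta^2\ge1/d$. The total variation distance is therefore at most $2d^{-5}+Brd\,e^{-r/6}\le1/d$.
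\end{proof}

We can now prove the theorem. Let $T$ be the largest of
\[
T_1=\sqrt{\rho W/n},\qquad T_2=\sqrt{\rho dW/N},\qquad T_3=\sqrt{\rho d/m}.
\]
Take $r=\lceil100\ln d\rceil$, $\lambda=\rho/200$ and $\theta=\min\{1,T/\rho\}$, and let $\chi$ be the point mass at $0$. Since $T_1\ge\rho/\sqrt d$, the conditions \eqref{eq:params} hold. By \eqref{eq:delta}, $\Delta\gtrsim\psi_0/\ln^3d$.

If $T=T_2$ or $T=T_3$, part 2 or part 3 of Lemma~\ref{lem:global} provides the two priors required by Lemma~\ref{lem:test}. If $T=T_1$, we use $\cE(\tau;000)$ and $\cE(0;000)$. The former is within $1/d$ of $\cE(0;100)$, by part 1. Even when the secrets are revealed, the Kullback--Leibler divergence of $\cE(0;100)$ from $\cE(0;000)$ is at most $n\cdot\frac{2\lambda}W\cdot\frac{\theta^2}4\le\frac1{400}$. By Pinsker's inequality, Lemma~\ref{lem:test} applies in this case too. \qed

\section{Proof of Theorem~\ref{thm:hard}}
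\label{app:hard}

Suppose a polynomial-time quantifier has risk at most $c\rho/\ln^4d$ for all large $d$. Given a large LWE dimension $r$, put $d=\lfloor\exp(r^{4/5})\rfloor$. Use the construction of Appendix~\ref{app:linear} with $\theta=1$ and $\lambda=\rho\ln d/(2r)$, and let $\chi$ be the LWE noise distribution conditioned on $[-\beta,\beta]$. The conditions \eqref{eq:params} hold, and
\[
\Delta=\frac{\rho\ln d}{96r^4}\ge\frac\rho{100\ln^4d}.
\]
Conditioning the noise changes $\mathrm{poly}(d)$ LWE samples by $e^{-\Omega(r^2)}$ in total variation. This is negligible compared with the advantage obtained below, so we assume that the noise has law $\chi$.\\

\noindent\textbf{The quantifier detects the tilt.} Apply Lemma~\ref{lem:test} with prior $0$ given by $\cE(\tau;000)$ and prior $1$ given by $\cE(0;110)$. If $c$ is small enough, the test $\Phi$ must have advantage more than $1/2$ between them.

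By \eqref{eq:load}, a block contains at most $2\ln d$ labeled points on average. Hence, except with probability $d^{-5}$, no block contains more than $k_0=\lfloor10\ln d\rfloor$ of them. Let $\Phi'$ equal $\Phi$ on this event and $0$ otherwise. Part 1 of Lemma~\ref{lem:global} gives
\begin{equation}
\label{eq:adv}
\E_{\cE(0;110)}\Phi'-\E_{\cE(0;100)}\Phi'\ge1/4.
\end{equation}
These two experiments differ only in whether the unlabeled training points are tilted.\\

\noindent\textbf{LWE samples yield tilted points.} Given a sample $(x,b)$, reduce $x$ modulo $1$ into $[-\frac12,\frac12)^r$. This does not change $\ip sx\bmod1$. Draw $v\in[0,1)$ with density $1+g_0$. Choose $u$ uniformly among the $2r$ points of $[-r,r)$ that are congruent to $b+v$ modulo $1$.

If $(x,b)$ is an LWE sample with secret $s$, then $z\equiv v+\eta\pmod1$. This residue has density $1+g$ and is independent of $x$, so $(x,u)\sim\mu_s$. If $(x,b)$ is uniform, then $(x,u)\sim\mu$. The conversion is efficient, since $g_0$ is piecewise polynomial and is found by solving an $r\times r$ linear system in the moments of $\chi$. It thus suffices to distinguish $\mu_s$ from $\mu$.\\

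\noindent\textbf{Isolating one block.} Let $j$ be a block, $\omega$ a list of $k_0$ labeled points of $\Omega$, and $\mu'$ a distribution on $\Omega$. Define the procedure $\mathrm{Run}(j,\omega,\mu')$ as follows.
\begin{enumerate}
\item Draw the assignment of all points to blocks. Return $0$ if some block has more than $k_0$ labeled points.
\item Draw fresh secrets for all blocks other than $j$. In these blocks, generate tilted labeled points with threshold $0$. Make the unlabeled training points tilted in the blocks before $j$, and flat in the blocks after $j$.
\item In block $j$, take the labeled points from the front of $\omega$, and draw the unlabeled training points from $\mu'$.
\item Make all test points flat, and return $\Phi$.
\end{enumerate}
Let $A(s,j,\omega)=\E\,\mathrm{Run}(j,\omega,\mu_s)-\E\,\mathrm{Run}(j,\omega,\mu)$. Take $s$ and $j$ uniform, and let $\omega$ consist of independent points from $\mu_s$ labeled by $f_{s,0}$. The sum over $j$ telescopes to the left side of \eqref{eq:adv}, so $\E A\ge1/(4B)$. Hence $\E A^2\ge1/(16B^2)$.\\

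\noindent\textbf{Removing the labels.} A distinguisher cannot generate $\omega$ without knowing $s$. Let $\omega'$ instead consist of $k_0$ flat points with independent fair coins as labels. For every $s$, the density of $\omega$ with respect to the law of $\omega'$ is at most $3^{k_0}\le d^{11}$. Since $A^2\ge0$,
\[
\E\,A(s,j,\omega')^2\ge\frac{d^{-11}}{16B^2}\ge d^{-14}.
\]

Now suppose we have sample access to $\mu'$, which is either $\mu_s$ for a uniform secret $s$, or $\mu$. Draw $j$ and $\omega'$. Let $X_1,X_2$ be outputs of $\mathrm{Run}(j,\omega',\mu')$, and let $Y_1,Y_2$ be outputs of $\mathrm{Run}(j,\omega',\mu)$, with fresh samples and randomness in each of the four runs. Accept with probability
\[
\tfrac12+\tfrac12(X_1-Y_1)(X_2-Y_2).
\]
The four outputs are independent given $s$, $j$ and $\omega'$. So the acceptance probability is $\frac12$ if $\mu'=\mu$, and it is $\frac12+\frac12\E\,A(s,j,\omega')^2\ge\frac12+\frac12d^{-14}$ if $\mu'=\mu_s$. This distinguisher runs in time $\mathrm{poly}(d)=2^{O(r^{4/5})}$ and has advantage $2^{-O(r^{4/5})}$, which contradicts Assumption~\ref{asm}. \qed

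\end{document}
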